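# Manifold Approximation without Curvature Bias: Harmonic PCA

Claude

*Autonomous unpublished manuscript*

Adding isotropic noise to data does not move the population solution of principal components analysis (PCA). Curved versions of PCA, from principal curves to spherelets, lose this property: at noise level $\sigma$ their error stalls at order $\sigma^2$, however large the sample. We restore the property by replacing squared distance with a loss whose Laplacian is constant. For spheres the loss is explicit and gives a root-$n$ consistent spherical PCA. Such a loss exists for a smooth compact manifold, of any dimension and codimension, exactly when the manifold is real analytic. Optimizing over these losses is a convex problem, and on the whole space this problem is PCA. Posed on a neighborhood of the data and followed by one ridge regression, it recovers the isotopy type of an analytic manifold with Hausdorff error $n^{-1/2+C\sigma}$, up to logarithms. The noise need only be isotropic and bounded by a small constant $\sigma$. Its law is unknown and may change arbitrarily from point to point. No estimator can improve on $n^{-1/2+c\sigma}$, even if the law is known. Applications include Gaussian noise and cross validation.

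## 1 Introduction

PCA owes much of its usefulness to three facts. Its optimization problem can be solved globally. Its population solution is unaffected by isotropic noise, whatever the noise distribution. Finally, that solution can be estimated at rate $n^{-1/2}$. This article asks whether these facts survive when the hyperplane is replaced by a curved $d$-dimensional manifold $M\subset\mathbb R^D$.

A circle shows both the difficulty and the remedy. Let $Y$ lie on the unit circle in $\mathbb R^2$, and observe $X=Y+\xi$, where $\xi$ is rotation invariant and $0<|\xi|\le\sigma<1$. Even with the center known, the least squares radius $\mathbb E|X|$ exceeds one, by about $\mathbb E|\xi|^2/4$. On the other hand, $\mathbb E\log|X|=0$ exactly, because $\log|x|$ is harmonic. So the geometric mean of the distances has no asymptotic bias, and computing it requires no knowledge of the noise.

This curvature bias was already noted by Hastie and Stuetzle (1989) for principal curves. Duchamp and Stuetzle (1996) showed that planar principal curves are saddle points of the expected squared distance. Li, Mukhopadhyay and Dunson (2022) obtained a tractable curved version of PCA by fitting spheres in closed form, either globally (SPCA) or on the cells of a partition (spherelets). Both of their Hausdorff bounds contain a term $C\sigma^2$ that does not decrease with $n$. They also leave open how to choose the partition optimally and how to obtain a connected estimate. Recent manifold fitting methods have an error of the same order, led by the mean curvature (Li and Yao, 2026).

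The bias can be reduced when more is known about the noise. Tibshirani (1992) uses a parametric likelihood. Al-Sharadqah and Chernov (2009) cancel its leading term for circles. Adjusted least squares is consistent for algebraic hypersurfaces under Gaussian errors (Usevich and Markovsky, 2016). Capitao-Miniconi and Gassiat (2022) treat spheres when the noise is unknown, but independent of the signal and with independent coordinates.

For general manifolds, Aamari and Levrard (2019) obtain polynomial rates when the noise vanishes with $n$, and Aizenbud and Sober (2021) obtain them when the data are exactly uniform on a tube. Deconvolution allows a fixed additive noise but gives logarithmic rates (Genovese et al., 2012; Capitao-Miniconi, Gassiat and Lehéricy, 2023).

We change the loss instead. The squared distance to a $d$-plane has constant Laplacian $2(D-d)$, and this is the reason noise does not bias PCA. We therefore take this equation as the defining property of a loss. Since the equation is linear, searching over losses is a convex problem. We call the resulting method *harmonic PCA*. It uses no partition and no initial manifold.

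Our main result is that the minimax Hausdorff rate for analytic manifolds, under unknown isotropic noise of fixed small size $\sigma$, is
$$n^{-1/2+\Theta(\sigma)},$$
and that harmonic PCA has a rate of this form. The sampling density on $M$ needs no smoothness. Analyticity is a stronger assumption than the finite smoothness in the works above, but we show that no other smooth manifold admits a loss unaffected by noise.

Several ingredients are classical. For hypersurfaces, our loss is a multiple of the modified Schwarz potential (Shapiro, 1992). Recovering a thin set from its harmonic moments is the idea behind mother bodies (Gustafsson, 1998). Our construction in higher codimension adapts the series of Hadamard (1923); see Ebenfelt and Render (2008) for related singular Cauchy problems. We also draw on the convex formulation of PCA (Overton and Womersley, 1992), on corrected scores (Stefanski, 1989), and on the extraction of a manifold from an approximate squared distance (Fefferman, Mitter and Narayanan, 2016).

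Section 2 treats a single sphere. Section 3 treats general manifolds and contains the main theorems. Section 4 gives applications, and Section 5 discusses limitations and open problems. The Appendix proves the results on spheres and the two propositions. The longer proofs are in the Supplementary Materials.

## 2 Harmonic Spherical PCA

### 2.1 Algorithm

Fix $1\le d<D$ and put $q=D-d$. We observe $X_i=Y_i+\xi_i$, where $(Y_i,\xi_i)$, $i\le n$, are independent copies of $(Y,\xi)$ and $Y\sim\rho$. Our assumption on the noise is:

**(A)** Given $Y$, the law of $\xi$ is rotation invariant, and $|\xi|\le\sigma$.

This conditional law is unknown and may depend on $Y$ in any way.

**Lemma 1.** *Under (A), if $\Delta u$ equals a constant $\lambda$ near the closed ball $\bar B(Y,\sigma)$, then*
$$\mathbb E[u(X)\mid Y]=u(Y)+\frac{\lambda}{2D}\,\mathbb E[|\xi|^2\mid Y].$$

Thus, among losses with a common constant Laplacian, noise adds the same amount to every risk.

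Let $S_V(c,r)$ be the $d$-sphere with center $c$ and radius $r$ in the affine space $c+V$. Here $V$ is identified with a $D\times(d+1)$ matrix with orthonormal columns. We call $c+V^\perp$ the *axis* of the sphere. For $\theta=(VV^\top,c,r)$, write $S_\theta=S_V(c,r)$ and define
$$\ell_\theta(x)=|(I-VV^\top)(x-c)|^2+r^2\,\psi\!\left(\frac{|V^\top(x-c)|}{r}\right),\qquad \psi(t)=\frac{2}{d+1}\int_1^t(w-w^{-d})\,dw. \tag{1}$$
For circles $\psi(t)=(t^2-1)/2-\log t$, and for $2$-spheres $\psi(t)=t^2/3+2/(3t)-1$.

**Lemma 2.** *Off the axis, $\Delta\ell_\theta=2q$ and $\ell_\theta(x)\ge d(x,S_\theta)^2/(d+1)$. Moreover, $\ell_\theta(x)/d(x,S_\theta)^2\to1$ as $x$ approaches $S_\theta$.*

*Harmonic SPCA* minimizes $\sum_i\ell_\theta(X_i)$.

**Remark 1.** For given $V$ and $c$, put $s_i=|V^\top(X_i-c)|$. The best radius is $(n^{-1}\sum_i s_i^{1-d})^{1/(1-d)}$, read as the geometric mean when $d=1$. SPCA uses the arithmetic mean.

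### 2.2 Asymptotics

Write $d_H$ for the Hausdorff distance.

**Theorem 1.** *Suppose that $\rho$ is supported on $S_{\theta_0}$ and not on any $d$-dimensional affine subspace. Let $\Theta\ni\theta_0$ be a compact set of parameters whose axes are all at distance more than $\sigma_1>0$ from $\operatorname{supp}\rho$. Let $\hat\theta$ minimize $\sum_i\ell_\theta(X_i)$ over $\Theta$. If (A) holds with $\sigma\le\sigma_1$, then*
$$\mathbb E\,d_H(S_{\hat\theta},S_{\theta_0})\le C\frac{\sigma}{\sqrt n}+Ce^{-n/C},$$
*where $C$ depends only on $\rho$, $\Theta$ and $\sigma_1$.*

There is no $\sigma^2$ term. The data may occupy a small part of the sphere, and the noise may be almost as large as the radius.

## 3 Manifold Approximation

### 3.1 Potentials

Write $M(s)$ for the open $s$-neighborhood of $M$ in $\mathbb R^D$, and $M[s]$ for its open $s$-neighborhood in $\mathbb C^D$. Let $\|F\|_U=\sup_U|F|$.

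**Definition 1.** For $L\ge2$, let $\mathcal M(L)$ be the class of compact $d$-dimensional submanifolds $M\subset B(0,L)$ without boundary that have the following property. The nearest point projection $\pi_M$ is single valued on $M(1/L)$, and it extends to a holomorphic map on $M[1/L]$ bounded by $2L$.

Every compact real analytic submanifold without boundary belongs to some $\mathcal M(L)$. It need not be connected or orientable. From now on, $c$ and $C$ denote positive constants depending only on $D$ and $L$, which may change from line to line.

**Theorem 2.** *There is $h_0=h_0(D,L)\in(0,1/2)$ such that the following hold for every $M\in\mathcal M(L)$.*

*(i) There is a real analytic function $u_M$ on $M(h_0)$, the potential of $M$, with*
$$\Delta u_M=2q,\qquad \nabla^2u_M\preceq(2+1/q)I,\qquad |u_M(x)-d(x,M)^2|\le C\,d(x,M)^3\le\tfrac12d(x,M)^2 .$$

*(ii) There is a linear operator $H_M$ on functions holomorphic near $M$, which preserves the property of being real at real points. If $s\le h_0$ and $F$ is bounded and holomorphic on $M[s]$, then $H_MF$ is harmonic on $M(cs)$, and there*
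$$|H_MF(x)-F(x)|\le Cs^{-2}\,d(x,M)^2\,\|F\|_{M[s]}. \tag{2}$$

Both objects are given by explicit series in Section 7. By Lemma 1, whenever $\operatorname{supp}\rho\subset M'(h_0-\sigma)$ for a candidate $M'\in\mathcal M(L)$,
$$\mathbb E\,u_{M'}(X)=\mathbb E\,u_{M'}(Y)+\frac qD\,\mathbb E|\xi|^2. \tag{3}$$
Hence the true manifold is a global minimizer of the noisy risk. The excess risk of $M'$ is within a factor two of $\mathbb E\,d(Y,M')^2$.

Conversely, invariance under noise forces both the equation and the analyticity.

**Proposition 1.** *Let $M$ be a compact $C^2$ submanifold of dimension $d$ without boundary. Let $\ell$ be a $C^2$ function on some $M(h)$, with $\ell(x)/d(x,M)^2\to1$ as $x$ approaches $M$. Score the translate $M+v$ by $\ell(\cdot-v)$. Suppose that*
$$\mathbb E[\ell(y+\xi)-\ell(y+\xi-v)]=\ell(y)-\ell(y-v)$$
*whenever $y,\,y-v\in M(h)$ and $\xi$ is rotation invariant and sufficiently small. Then $\Delta\ell=2q$ and $M$ is real analytic. If $q=1$, then $\ell=u_M$ near $M$.*

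### 3.2 Harmonic PCA

The properties of a potential can be stated without mentioning a manifold. For an open set $\Omega$ containing the data, consider the convex problem
$$\text{minimize }\sum_{i=1}^nu(X_i)\quad\text{subject to}\quad u\ge0,\quad\Delta u=2q,\quad\nabla^2u\preceq(2+1/q)I\quad\text{on }\Omega. \tag{4}$$

**Proposition 2.** *If $\Omega=\mathbb R^D$ and the sample covariance has distinct eigenvalues, then the zero set of the solution of (4) is the $d$-dimensional PCA plane.*

Shrinking $\Omega$ to a neighborhood of the data lets the solution bend. The algorithm uses three fixed radii $h_1,h_2,h_3$. For $z\in\mathbb C^D$, write $z\cdot z=\sum_kz_k^2$.

**Algorithm 1 (Harmonic PCA).**

1. Let $\hat u$ be any solution of (4) with $\Omega=\bigcup_iB(X_i,h_1)$.
2. Let $\Pi(x)$ be the projection onto the top $q$ eigenvectors of $\nabla^2\hat u(x)$. Take the valley of $\hat u$,
$$\widehat M_0=\Big\{x\in\textstyle\bigcup_iB(X_i,h_2):\ \Pi(x)\nabla\hat u(x)=0\Big\},$$
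and write $\pi_0$ for its nearest point projection.
3. Let $\mathcal A$ be the real Hilbert space of square integrable holomorphic maps $f:\widehat M_0[h_3]\to\mathbb C^D$ that are real at real points. Put $F_f(z)=(z-f(\pi_0z))\cdot(z-f(\pi_0z))$, and let $\hat f$ minimize the quadratic functional
$$Q(f)=\frac1n\sum_{i=1}^n(H_{\widehat M_0}F_f)(X_i)+\frac1n\|f\|_{\mathcal A}^2 .$$
4. Output $\widehat M=\hat f(\widehat M_0)$ and the fitted values $\pi_{\widehat M}(X_i)$.

Step 3 is a ridge regression of the points on their projections, in which the squared residual has been made harmonic. Our assumption on the signal is:

**(B)** $\rho$ is supported on some $M\in\mathcal M(L)$, and $\rho\ge L^{-1}\mathrm{vol}_M$.

**Theorem 3.** *There are positive $h_1,h_2,h_3,\sigma_0,n_0,C$, depending only on $D$ and $L$, with the following property. Assume (A) and (B), with $\sigma\le\sigma_0$ and $n\ge n_0$. Then, with probability at least $1-2/n$:*

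*(i) Algorithm 1 is well defined and $Q$ is strictly convex.*

*(ii) $\widehat M_0$ and $\widehat M$ are embedded analytic manifolds isotopic to $M$.*

*(iii) The errors satisfy*
$$d_H(\widehat M_0,M)\le n^{-1/4}(\log n)^C,\qquad d_H(\widehat M,M)\le n^{-1/2+C\sigma}(\log n)^C.$$
*Moreover, $\widehat M=\{y+e(y):y\in M\}$, where $\|e\|_{C^2(M)}$ obeys the second bound.*

The algorithm does not use $\sigma$. Its output is connected exactly when $M$ is connected. Tangent spaces and second fundamental forms converge at the same rate as the manifold.

The loss in the exponent cannot be avoided.

**Theorem 4.** *Let $L\ge L_0(D)$ and $0<\sigma\le1/2$. There are $c=c(D)>0$ and $c_\sigma=c_\sigma(D)>0$ such that, for each $n$, some rotation invariant density $\phi$ supported in $\bar B(0,\sigma)$ has the following property. Suppose $\xi\sim\phi$ is independent of $Y$, and $\phi$ is known. Then every estimator $\widetilde M$ satisfies*
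$$\sup_{\rho\text{ satisfying (B)}}\ \mathbb P\big(d_H(\widetilde M,M)\ge c_\sigma n^{-1/2+c\sigma}\big)\ge\tfrac14 .$$

Polynomial rates also occur in density deconvolution when the signal density is analytic (Pensky and Vidakovic, 1999). Here $\rho$ is singular and may be arbitrarily rough along $M$. Only its support is regular.

## 4 Applications

### 4.1 Gaussian noise

**Corollary 1.** *Assume (B). Let $\xi=t(Y)Z$, where $Z\sim N(0,I_D)$ is independent of $Y$ and $0\le t(\cdot)\le\tau$ is unknown. If $n_0\le n\le\exp(c/\tau^2)$, then with probability at least $1-3/n$,*
$$d_H(\widehat M,M)\le n^{-1/2}\exp\big(C\tau(\log n)^{3/2}\big)(\log n)^C.$$

*Proof.* With probability at least $1-1/n$, all $|Z_i|\le C\sqrt{\log n}$. Conditionally on this event, the sample is i.i.d. and satisfies (B) and (A), with $\sigma=C\tau\sqrt{\log n}\le\sigma_0$. Apply Theorem 3. ∎

For small $\tau$, the rate is therefore parametric up to logarithms for all $n_0\le n\le\exp(\tau^{-2/3})$. With $\lfloor\exp(c/\tau^2)\rfloor$ observations, the error is at most $\exp(-c'/\tau^2)$. For analytic manifolds, this replaces the floor $C\tau^2$ in the spherelets bound.

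### 4.2 Cross validation

Held-out squared distance favors displaced manifolds, as the circle in Section 1 shows. Held-out potential does not.

**Corollary 2.** *Assume (A) with $\sigma\le h_0/2$. Let $M_1,\dots,M_J\in\mathcal M(L)$ be chosen independently of the sample, with $\operatorname{supp}\rho\subset M_j(h_0/2)$ for every $j$. Let $\hat\jmath$ minimize $\sum_iu_{M_j}(X_i)$, and let $R_j=n^{-1}\sum_iu_{M_j}(Y_i)$ be the error on the unobserved noiseless points. If $\kappa=C\sqrt{\log(2J/\alpha)/n}\le1/2$, then with probability at least $1-\alpha$,*
$$R_{\hat\jmath}\le(1+4\kappa)\min_jR_j+4\kappa\sigma^2 .$$

*Proof.* Condition on the $Y_i$. For each $j$, the variables $u_{M_j}(X_i)-u_{M_j}(Y_i)-\frac qD|\xi_i|^2$ are independent, and they are centered by Lemma 1. Taylor's theorem bounds them by $C(\sigma\,u_{M_j}(Y_i)^{1/2}+\sigma^2)$. By Hoeffding's inequality, with probability at least $1-\alpha$ their average has absolute value at most $\kappa(R_j+\sigma^2)$ for every $j$. Then $(1-\kappa)R_{\hat\jmath}\le(1+\kappa)R_j+2\kappa\sigma^2$. ∎

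In this corollary, $\rho$ need not be supported on a manifold.

### 4.3 Departures from the model

Theorem 3 remains true if each $X_i$ is moved arbitrarily by at most $n^{-1/2}$; see the end of Section 8. So if the data are within a small distance $\beta$ of data satisfying (A) and (B), a subsample of size $\lfloor\beta^{-2}\rfloor$ gives error $\beta^{1-2C\sigma}$, up to logarithms. This covers slightly anisotropic noise and manifolds that are close to a member of $\mathcal M(L)$.

## 5 Discussion

For analytic manifolds, harmonic PCA keeps the convexity of PCA and its invariance under isotropic noise. It also keeps the parametric rate, apart from an unavoidable factor $n^{\Theta(\sigma)}$.

The results have limits. The constants $c$ and $C$ in the two exponents do not match. The threshold $\sigma_0$ is independent of $n$, but it depends on $D$ and $L$, and we have not tried to make it large. Manifolds with boundary are not covered, apart from the subsets of spheres in Theorem 1.

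Both optimization steps are posed in function spaces. Writing $u$ as $\frac qD|x|^2$ plus the potentials of finitely many point charges outside $\Omega$, and imposing the inequalities on a grid, turns (4) into a semidefinite program. We have not analyzed this discretization or tested it on data. It would also be useful to know whether Step 3 can be dropped, and to obtain bounds that allow $D$ to grow with $n$.

## 6 Appendix

### 6.1 Spheres

*Proof of Lemma 1.* The function $u(x)-\frac{\lambda}{2D}|x-Y|^2$ is harmonic. Given $Y$ and $|\xi|$, the point $X$ is uniform on a sphere centered at $Y$. Apply the mean value property. ∎

*Proof of Lemma 2.* Put $s=|V^\top(x-c)|$. Then
$$d(x,S_\theta)^2=|(I-VV^\top)(x-c)|^2+(s-r)^2.$$
We have $\psi(1)=\psi'(1)=0$ and $\psi''(t)=\frac2{d+1}(1+d\,t^{-d-1})$. So $\psi''\ge2/(d+1)$ and $\psi''(1)=2$, which give the two comparisons with squared distance.

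The first term of (1) has Laplacian $2(q-1)$. The second is radial in $d+1$ variables, with Laplacian $\psi''(t)+d\,\psi'(t)/t=2$. ∎

*Proof of Theorem 1.* Constants in this proof depend on $\rho,\Theta,\sigma_1$. Put
$$Z(\theta)=\frac1n\sum_i\Big(\ell_\theta(X_i)-\ell_\theta(Y_i)-\frac qD|\xi_i|^2\Big).$$
Work on a small compact neighborhood $\Theta'$ of $\Theta$ in the manifold of parameters. There the summands are smooth in $\theta$, and they are centered by Lemmas 1 and 2. They and their $\theta$-derivatives of any fixed order are bounded by $C\sigma$. Thus each derivative of $Z$ has second moment at most $C\sigma^2/n$.

Sobolev embedding in finitely many charts bounds the expected $C^1$ norm of $Z$ near $\Theta$ by $C\sigma/\sqrt n$. Hence
$$|Z(\theta)-Z(\theta_0)|\le T|\theta-\theta_0|\quad(\theta\in\Theta),\qquad\mathbb ET\le C\sigma/\sqrt n .$$
Since $\ell_{\theta_0}(Y_i)=0$, minimality and Lemma 2 give
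$$\delta^2:=\frac1n\sum_id(Y_i,S_{\hat\theta})^2\le(d+1)\,T\,|\hat\theta-\theta_0|. \tag{5}$$

Choose $d+2$ affinely independent points of $\operatorname{supp}\rho$. The parameter of the $d$-sphere through $d+2$ points is a Lipschitz function of those points near this configuration. Fix sufficiently small balls around them. With probability at least $1-Ce^{-n/C}$, each ball contains at least $n/C$ of the $Y_i$. Each then contains one within $C\delta$ of $S_{\hat\theta}$.

These $d+2$ points determine $S_{\theta_0}$. If $\delta$ is below a fixed constant, their nearest points on $S_{\hat\theta}$ determine $S_{\hat\theta}$, so $|\hat\theta-\theta_0|\le C\delta$. For larger $\delta$, the same inequality holds because $\Theta$ is bounded. Now (5) gives $|\hat\theta-\theta_0|\le CT$. Finally, $d_H(S_\theta,S_{\theta_0})\le C|\theta-\theta_0|\le C'$ on $\Theta$. ∎

### 6.2 The two propositions

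*Proof of Proposition 1.* The function $\ell-\ell(\cdot-v)$ has the mean value property, so $\Delta\ell(x)=\Delta\ell(x-v)$. Hence $\Delta\ell$ is locally constant. At $p\in M$ we have $\nabla\ell=0$ and $\nabla^2\ell=2\Pi_p$, where $\Pi_p$ projects onto the normal space. Thus $\Delta\ell=2q$, and $\ell$ is analytic.

Near $p$, the equation $\Pi_p\nabla\ell=0$ defines an analytic $d$-manifold. It contains $M$ near $p$, so the two coincide locally. If $q=1$, then $\ell-u_M$ is harmonic with zero Cauchy data on an analytic hypersurface, and therefore vanishes near it. ∎

*Proof of Proposition 2.* The Hessian is bounded above and has fixed trace, so it is bounded. Its entries are harmonic, hence constant by Liouville's theorem. A feasible function therefore has the form $u(x)=(x-\mu)^\top A(x-\mu)+b$, with
$$b\ge0,\qquad0\preceq A\preceq\big(1+\tfrac1{2q}\big)I,\qquad\operatorname{tr}A=q.$$
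At a minimum, $b=0$, $A(\mu-\bar X)=0$, and $A$ minimizes $\operatorname{tr}(A\hat\Sigma)$, where $\hat\Sigma$ is the sample covariance. So $A$ has weight $1+\frac1{2q}$ on each of the bottom $q-1$ eigenvectors of $\hat\Sigma$, weight $\frac{q+1}{2q}$ on the next one, and weight zero on the top $d$. ∎

# Supplementary Materials

## 7 Potentials

The set $M[s]$ is a union of balls with real centers. So an identity between holomorphic maps on $M[s]$ holds everywhere once it holds at real points. We use this without further comment.

*Proof of Theorem 2.* Write $\pi=\pi_M$, and put
$$\nu(z)=z-\pi(z),\qquad\eta=\nu\cdot\nu,\qquad z_t=\pi(z)+t\nu(z)\quad(0\le t\le1).$$
At real points, $\eta=d(\cdot,M)^2$. On $M[c]$ we have
$$\nabla\eta=2\nu,\qquad\pi(z_t)=\pi(z),\qquad\nu(z_t)=t\nu(z),\qquad(\Delta\eta)\circ\pi=2q .$$
In particular, $\Delta\eta=2q+4\beta$ with $\beta$ holomorphic and $|\beta|\le C|\nu|$.

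**Domains.** The function $\omega(z)=d(\pi(z),M)+|\nu(z)|$ is locally $C$-Lipschitz, and $d(z,M)\le\omega(z)\le C\,d(z,M)$. For small $s$, the set $U_s=\{\omega<s\}$ is therefore contained in $M[s]$ and contains $M[s/C]$. It is invariant under $z\mapsto z_t$. Cauchy's estimates give
$$\|\Delta v\|_{U_{s-\delta}}\le C\delta^{-2}\|v\|_{U_s}\qquad(0<\delta<s). \tag{6}$$

**Transport equations.** Since $\nabla\eta\cdot\nabla\eta=4\eta$, for each $j\ge0$,
$$\Delta(\eta^{j+1}v)=\eta^{j+1}\Delta v+(j+1)\eta^j\,T_jv,\qquad T_jv=4\,\nu\cdot\nabla v+(\Delta\eta+4j)v. \tag{7}$$
Let $J(z)=\exp\int_0^1\beta(z_t)\,dt/t$. Both $J$ and $1/J$ are bounded, and $\nu\cdot\nabla J=\beta J$. Hence
$$T_jv=\frac4J\big(\nu\cdot\nabla+j+q/2\big)(Jv).$$
Integrating along the segments $t\mapsto z_t$ shows that $T_j$ has the right inverse
$$S_jg(z)=\frac1{4J(z)}\int_0^1t^{\,j+q/2-1}(Jg)(z_t)\,dt,\qquad\|S_jg\|_{U_s}\le\frac C{j+1}\|g\|_{U_s}. \tag{8}$$

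**The series.** For $g$ bounded and holomorphic on $U_s$, define
$$v_0=S_0g,\qquad v_j=-\frac1{j+1}S_j\Delta v_{j-1},\qquad Rg=\sum_{j\ge0}\eta^{j+1}v_j .$$
To bound $v_j$ on $U_{s/2}$, apply (6) $j$ times with $\delta=s/(2j)$, and use (8) at each stage. Since $j^j\le e^jj!$, this gives
$$\|v_j\|_{U_{s/2}}\le C\|g\|_{U_s}\prod_{k=1}^j\frac{C(2j/s)^2}{(k+1)^2}\le C\,(C'/s^2)^j\|g\|_{U_s}.$$
As $|\eta|\le|\nu|^2$, the series converges geometrically on $M[cs]$.

By (7), the Laplacian of its partial sum through $j=k$ is $g+\eta^{k+1}\Delta v_k$. The last term tends to zero on $M[cs]$, by (6). Consequently,
$$\Delta Rg=g,\qquad Rg=\eta v,\qquad\|v\|_{M[cs]}\le C\|g\|_{U_s}, \tag{9}$$
with $v$ holomorphic. The operator $R$ is linear, does not depend on $s$, and preserves reality at real points.

For (i), fix a small $s$ and put $u_M=R(2q)$. On $M$, (8) gives $v=v_0=1$. Thus $v=1+O(d(x,M))$, and $\nabla^2u_M$ is twice the normal projection on $M$. Its third derivatives are bounded by Cauchy's estimates. This proves (i) for small $h_0$.

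For (ii), put $H_MF=F-R(\Delta F)$. Use (6) with $\delta=s/2$, and then (9). ∎

We next record two facts about analytic charts. Let $M\in\mathcal M(L)$ and $p\in M$. Apply the holomorphic inverse function theorem to the tangential part of $x\mapsto\pi(p+x)$, for $x$ in the complexified tangent space. Since $M$ has reach at least $1/L$, it coincides in $B(p,c)$ with a graph
$$\Gamma_p(\zeta)=p+\zeta+f_p(\zeta),\qquad\zeta\in T_pM,$$
where $f_p$ is holomorphic and bounded by $C$ on a complex ball of radius $c$.

Conversely, suppose a compact manifold in a fixed ball has such charts with uniform constants. Solving $D\Gamma_p(\zeta)^\top(z-\Gamma_p(\zeta))=0$ by the implicit function theorem extends its projection to a uniform complex neighborhood. So it lies in some $\mathcal M(L')$, with $L'$ depending only on those constants.

**Lemma 3.** *Let $M\in\mathcal M(L)$, and let $e:M\to\mathbb R^D$ be analytic with $\|e\|_{C^1(M)}\le c$. Then $M'=\{y+e(y):y\in M\}$ is an embedded analytic manifold isotopic to $M$.*

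*Suppose also that $e$ extends holomorphically to $M[a]$ with bound $1$, and that $\|e\|_{C^1(M)}\le c(D,L,a)$. Then, for some $L'=L'(D,L,a)$:*

- *$M'\in\mathcal M(L')$;*
- *$\pi_{M'}|_M$ is a diffeomorphism onto $M'$ with Jacobian between $1/2$ and $2$;*
- *$(\pi_{M'}|_M)^{-1}\circ\pi_{M'}$ extends holomorphically to $M'[1/L']$ with bound $2L'$.*

*Proof.* We have $|e(y)-e(y')|\le|y-y'|/2$. For nearby points this follows from the charts, and for distant points from the bound on $|e|$. So $y\mapsto y+te(y)$, $0\le t\le1$, is an isotopy through bi-Lipschitz analytic embeddings.

Under the further hypotheses, the maps $(\mathrm{id}+e)\circ\Gamma_p$ are bounded holomorphic charts whose differentials at $0$ are nearly isometric. By the bi-Lipschitz bound, each covers $M'$ in a ball of uniform radius. Inverting their tangential parts gives graph charts, so $M'\in\mathcal M(L')$.

The map $\pi_{M'}\circ(\mathrm{id}+e)^{-1}$ is $C^1$-close to the identity of $M'$. This gives the diffeomorphism and the Jacobian bound. The holomorphic inverse function theorem in the charts gives the last extension, after increasing $L'$. The local extensions agree on overlaps because they agree at real points. ∎

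**Lemma 4.** *Let $M\in\mathcal M(L)$, and let $F$ be bounded and holomorphic on $M[a]$. For $n\ge3$ and $0<s\le c$,*
$$\|F\circ\pi_M\|_{M[s]}\le Cn^{Cs}(\log n)^{2d}\Big(\|F\|_{L^1(M)}+n^{-1}\|F\|_{M[a]}\Big).$$
*Here the constants may also depend on $a$.*

*Proof.* If $p\in M$ and $|z-p|<s$, then $\pi_M(z)=\Gamma_p(\zeta)$ with $|\zeta|\le Cs$. The function $F\circ\Gamma_p$ is bounded by $\|F\|_{M[a]}$ on a polydisc of some fixed radius $3b$.

Its Taylor polynomial $T$ of degree $m=\lceil\log n\rceil$ approximates it within $Cn^{-1}\|F\|_{M[a]}$ on the closed polydisc of radius $b$. On the cube $K=[-b,b]^d$ we therefore have
$$\|T\|_{L^1(K)}\le C\big(\|F\|_{L^1(M)}+n^{-1}\|F\|_{M[a]}\big).$$
Apply two classical polynomial inequalities, one variable at a time. Nikolskii's inequality gives $\|T\|_K\le Cm^{2d}\|T\|_{L^1(K)}$. Bernstein's growth lemma gives $|T(\zeta)|\le e^{Cm|\zeta|}\|T\|_K$ for $|\zeta|\le b/2$. Combining these bounds proves the lemma. ∎

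## 8 Asymptotics of Harmonic PCA

*Proof of Theorem 3.* Put $h_1=h_0/2$. We will choose $h_2\le h_1/8$, then $h_3$, then $\sigma_0\le h_2/8$, and finally $n_0$. Set
$$s=\sigma+\frac1{\log n},\qquad P_nG=\frac1n\sum_iG(X_i),\qquad\rho G=\int G\,d\rho .$$

**Step 0: two events.** Cover $M$ by a bounded number of balls of radius $h_2/8$ centered on $M$, and apply Chernoff's bound. With probability at least $1-1/n$,
$$\text{every ball }B(y,h_2/4),\ y\in M,\text{ contains at least }cn\text{ of the }Y_i. \tag{10}$$

Let $P$ be the law of $X$, let $k$ be the uniform density on $B(0,s)$, and put $W=\|(P_n-P)*k\|_{L^1}$. The function $(P_n-P)*k$ is supported in a fixed ball, so the Cauchy–Schwarz inequality gives $\mathbb EW\le C(ns^D)^{-1/2}$. Changing one observation changes $W$ by at most $2/n$. By McDiarmid's inequality, $W\le w:=n^{-1/2}(\log n)^C$ with probability at least $1-1/n$.

If $G$ is bounded and harmonic on $M(2s)$, then $G=G*k$ on $M(s)$. Also $PG=\rho G$, by Lemma 1. Therefore
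$$|P_nG-\rho G|\le w\,\|G\|_{M(2s)}\quad\text{for all such }G\text{ simultaneously}. \tag{11}$$
The rest of the proof is deterministic, given (10) and (11).

**Step 1: $\hat u$ is small on $M$.** We have $M(h_1/2)\subset\Omega\subset M(h_0)$, so $u_M$ is feasible in (4).

Every feasible $u$ has $\|\nabla^2u\|\le C$, because its Hessian is bounded above and has fixed trace. Since $u\ge0$ on $B(X_i,h_1)$, Taylor's theorem bounds $|\nabla u(X_i)|$ by $C(1+u(X_i))$. It then bounds $u$ by the same quantity on that ball. In particular, minimizing sequences are uniformly bounded. A minimizer $\hat u$ exists by compactness of bounded families of harmonic functions.

Now $P_n\hat u\le P_nu_M\le1$. By (10), each $y\in M$ is within $h_2/2$ of some $X_i$ with $\hat u(X_i)\le C$. Hence $\hat u\le C$ on $M(h_1/2)$.

The difference $\hat u-u_M$ is harmonic, and $u_M=0$ on $M$. So (11) gives
$$\rho\hat u=\rho(\hat u-u_M)\le P_n(\hat u-u_M)+Cw\le Cw .$$
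By the Poisson formula, a bounded harmonic function on a real ball extends holomorphically, with a comparable bound, to a concentric complex ball of comparable radius. Applied to $\hat u-\frac qD|x|^2$, this shows that $\hat u$ is holomorphic and bounded on $M[c]$. Since $\hat u\ge0$, assumption (B) and Lemma 4, used with $1/\log n$ in place of $s$, give
$$\sup_M\hat u\le\gamma^2,\qquad\gamma:=n^{-1/4}(\log n)^C. \tag{12}$$

The entries of $\nabla^2\hat u$ are themselves bounded harmonic functions on $M(h_1/2)$. So the derivatives of $\hat u$ of orders two and three are bounded on $M[c]$, with constants that do not depend on $h_2$.

**Step 2: the valley.** For $y\in M$ and $|v|=\gamma$,
$$0\le\hat u(y+v)\le\gamma^2+\nabla\hat u(y)\cdot v+\tfrac32\gamma^2.$$
Hence $|\nabla\hat u|\le3\gamma$ on $M$. Along a unit speed geodesic of $M$, the vector $\nabla\hat u$ has size $O(\gamma)$ and bounded second derivative. Its first derivative is therefore $O(\gamma^{1/2})$.

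Let $\Pi_y$ be the normal projection at $y$. It follows that
$$\nabla^2\hat u(y)=A_y+O(\gamma^{1/2}),\qquad A_y=\Pi_y\nabla^2\hat u(y)\Pi_y .$$
The $q$ eigenvalues of $A_y$ on the normal space are at most $2+1/q$, and their sum is $2q+O(\gamma^{1/2})$. For large $n$, each of them is therefore at least
$$2q-(q-1)(2+1/q)-O(\gamma^{1/2})=1+1/q-O(\gamma^{1/2})\ge1 .$$

On the complex ball $|z-y|<3h_2$, we have $\nabla^2\hat u(z)=A_y+O(h_2+\gamma^{1/2})$. For small $h_2$, take the Riesz projection for a fixed contour enclosing $[1,3]$ but not $0$. It extends $\Pi$ holomorphically, has bounded derivative, and satisfies $\Pi(z)=\Pi_y+O(h_2+\gamma^{1/2})$.

For complex $z$ with $|z-y|<ch_2$, put $p=\pi_M(z)$ and $\Pi_p=I-D\pi_M(p)$. For $v\in\mathbb C^D$ with $|v|\le2h_2$, define
$$\Phi_z(v)=\Pi_p\,\Pi(p+v)\nabla\hat u(p+v)+(I-\Pi_p)v .$$
The matrix $B_y=A_y+I-\Pi_y$ satisfies $\|B_y^{-1}\|\le1$. Since $|\nabla\hat u(p+v)|\le C(\gamma+h_2)$,
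$$D_v\Phi_z=B_y+O(h_2+\gamma^{1/2}),\qquad|\Phi_z(0)|\le C(\gamma+|z-y|).$$

Fix $h_2$ small enough that, for large $n$, the map $v\mapsto v-B_y^{-1}\Phi_z(v)$ is a $\frac12$-contraction of the ball $|v|\le2h_2$ into itself. Then $\Phi_z$ has a unique zero $e_0(z)$ in that ball. The map $e_0$ is holomorphic on $M[ch_2]$, real at real points, and $O(\gamma)$ on $M$. The geodesic argument above gives $\|e_0\|_{C^1(M)}\le C\gamma^{1/2}$.

For real $p\in M$ and real $v$, the two summands of $\Phi_p(v)$ are orthogonal. Also, $\Pi_p$ is injective on the range of $\Pi(p+v)$. So $\Phi_p(v)=0$ exactly when $v$ is normal at $p$ and $\Pi(p+v)\nabla\hat u(p+v)=0$. Since $M(h_2/2)\subset\bigcup_iB(X_i,h_2)\subset M(2h_2)$, we conclude that
$$\widehat M_0=\{y+e_0(y):y\in M\},\qquad d_H(\widehat M_0,M)\le C\gamma. \tag{13}$$

By Lemma 3, $\widehat M_0$ is isotopic to $M$ and lies in $\mathcal M(L')$, where $L'=L'(D,L)$. Put $h_3=1/L'$ and $f_*=(\pi_0|_M)^{-1}\circ\pi_0$. Then $\|f_*\|_{\mathcal A}\le C$, and $f_*(\pi_0y)=y$ for $y\in M$.

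**Step 3: removing the noise from analytic averages.** Define $\hat\rho F=P_n(H_{\widehat M_0}F)$. For large $n$, (13) gives $M(2s)\subset\widehat M_0(3s)$.

Choose a constant $K\ge3$ such that Theorem 2(ii), applied to $\widehat M_0$ at scale $Ks$, covers $\widehat M_0(3s)$. This is legitimate once $\sigma_0$ is small and $n$ is large. Put $U=\widehat M_0[Ks]$.

For $F$ bounded and holomorphic on $U$, (2) and (13) give
$$\|H_{\widehat M_0}F\|_{M(2s)}\le C\|F\|_U,\qquad\|H_{\widehat M_0}F-F\|_M\le C\gamma^2s^{-2}\|F\|_U .$$
Together with (11), this yields
$$|\hat\rho F-\rho F|\le\varepsilon\|F\|_U,\qquad\varepsilon:=C(w+\gamma^2s^{-2})\le n^{-1/2}(\log n)^C. \tag{14}$$
The error of $\widehat M_0$ enters (14) only through its square, which is why one refinement suffices.

**Step 4: the regression.** For $g\in\mathcal A$, write $\tilde g=g\circ\pi_0$ and
$$N(g)^2=\rho|\tilde g|^2+n^{-1}\|g\|_{\mathcal A}^2 .$$
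Assumption (B) and the Jacobian bound in Lemma 3 give $\|g\|_{L^1(\widehat M_0)}\le CN(g)$. The mean value inequality gives $\|g\|_{\widehat M_0[h_3/2]}\le C\|g\|_{\mathcal A}\le C\sqrt n\,N(g)$. So Lemma 4 implies
$$\|\tilde g\|_U\le\Lambda N(g),\qquad\Lambda:=Cn^{C\sigma}(\log n)^{2d}. \tag{15}$$
Take $\sigma_0$ small enough that $\varepsilon\Lambda^2\le1/2$ for all large $n$.

We have
$$F_{f_*+g}-F_{f_*}=\tilde g\cdot\tilde g-2\,\tilde g\cdot(z-f_*(\pi_0z)).$$
The factor $z-f_*(\pi_0z)$ is bounded on $U$ and vanishes on $M$. Write $Q(f_*+g)-Q(f_*)=Q_2(g)+Q_1(g)$, with $Q_2$ quadratic and $Q_1$ linear. Both are continuous on $\mathcal A$. By (14) and (15),
$$Q_2(g)\ge(1-\varepsilon\Lambda^2)N(g)^2\ge\tfrac12N(g)^2,\qquad|Q_1(g)|\le C(\varepsilon\Lambda+n^{-1/2})N(g).$$

Thus $Q$ is strongly convex and has a unique minimizer $\hat f=f_*+g$. From $Q(\hat f)\le Q(f_*)$ we get $N(g)\le C(\varepsilon\Lambda+n^{-1/2})$. By (15),
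$$\|\tilde g\|_U\le n^{-1/2+C\sigma}(\log n)^C .$$

Finally, $\widehat M=\{y+\tilde g(y):y\in M\}$. Since $U\supset M[s]$, Cauchy's estimates bound $\|\tilde g\|_{C^2(M)}$ at the cost of a factor $Cs^{-2}\le C(\log n)^2$. For small $\sigma_0$ the resulting bound tends to zero. The first part of Lemma 3 then shows that $\widehat M$ is embedded and isotopic to $M$. ∎

To justify Section 4.3, move each $X_i$ by at most $n^{-1/2}$. For large $n$, the points stay in $M(s)$, and all the inclusions used above remain valid. By the interior gradient estimate, $P_nG$ changes by at most $Cn^{-1/2}s^{-1}\|G\|_{M(2s)}$ for harmonic $G$. So (11) still holds with a larger power of $\log n$, and the proof is unchanged.

## 9 Lower Bound

*Proof of Theorem 4.* Constants $C_\sigma$ depend only on $D$ and $\sigma$. Let $S$ be the unit $d$-sphere in the first $d+1$ coordinates, with uniform probability measure $d\theta$. For a large integer $m$, put
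$$\delta=e^{-2m},\qquad g(z)=\tfrac12\big[(z_1+iz_2)^m+(z_1-iz_2)^m\big].$$

**The two manifolds.** Let $M_\pm$ and $\rho_\pm$ be the images of $S$ and $d\theta$ under $\theta\mapsto(1\pm\delta g(\theta))\theta$. We have $|g|\le1$ on $S$ and $|g|\le e^m$ on $S[1/2]$. By Lemma 3, both measures satisfy (B) when $L\ge L_0(D)$ and $m$ is large.

The function $|x|-1+\delta g(x/|x|)$ is $2$-Lipschitz near $S$ and vanishes on $M_-$. It equals $2\delta$ at the point $(1+\delta,0,\dots,0)$ of $M_+$. Hence $d_H(M_+,M_-)\ge\delta$.

**The noise.** Let $\phi_0$ be the probability density proportional to $(1-4|x|^2/\sigma^2)_+^4$. Let $\phi$ be the convolution of $\phi_0$ with $N$ copies of the uniform density on $B(0,\sigma/(2N))$, where $N$ is even. Then $\phi$ is rotation invariant and supported in $\bar B(0,\sigma)$.

The factor $\phi_0$ bounds the derivatives of $\phi$ of order at most two by $C_\sigma$. Each uniform factor absorbs one further derivative at a cost $K=CN/\sigma\ge N+1$. In particular,
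$$|\partial^\alpha\phi|\le C_\sigma K^{|\alpha|}\qquad(|\alpha|\le N+1). \tag{16}$$
Take $N=2\lfloor c\sigma m\rfloor\le m$, with $c$ small enough that $3K/m\le e^{-2}$.

**A uniform bound.** The observations have densities
$$p_\pm(x)=\int\phi\big(x-(1\pm\delta g(\theta))\theta\big)\,d\theta.$$
Taylor's theorem gives
$$p_+(x)-p_-(x)=-2\delta\int g(\theta)\,\Psi_x(\theta)\,d\theta+O(C_\sigma\delta^2),\qquad\Psi_x(\theta)=\theta\cdot\nabla\phi(x-\theta).$$
The rotation field $\mathcal R=\theta_1\partial_2-\theta_2\partial_1$ is antisymmetric on $L^2(S)$, and $\mathcal R^2g=-m^2g$. So the integral equals $\pm m^{-N}\int g\,\mathcal R^N\Psi_x\,d\theta$.

For $j\le N$, the function $\mathcal R^j\Psi_x$ is a sum of terms of the form $\pm\theta^\mu(\partial^\alpha\phi)(x-\theta)$, with $|\mu|,|\alpha|\le j+1$. Applying $\mathcal R$ to one such term produces at most $N+1$ terms with the same $\alpha$, and two terms with $|\alpha|$ increased by one. By (16), $|\mathcal R^N\Psi_x|\le C_\sigma K(3K)^N$ on $S$. Since $\delta\le e^{-N}$, we obtain
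$$|p_+-p_-|\le C_\sigma\,\delta\,e^{-N}. \tag{17}$$

**A relative bound.** The function $\phi_0^{1/4}$ is Lipschitz, so
$$|\phi_0(x)-\phi_0(x')|\le C_\sigma|x-x'|\,\big(\phi_0(x)+\phi_0(x')\big)^{3/4}.$$
Average this over $\theta$ and the uniform convolution factors. Jensen's inequality gives
$$|p_+-p_-|\le C_\sigma\,\delta\,(p_++p_-)^{3/4}. \tag{18}$$

**Conclusion.** Multiply the power $2/3$ of (17) by the power $4/3$ of (18). Both densities are supported in a fixed ball, so
$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le C_\sigma\delta^2e^{-2N/3}\le C_\sigma e^{-(4+c\sigma)m}.$$

Let $m$ be the least integer, above a threshold depending on $D$ and $\sigma$, for which the right side is at most $1/(4n)$. Then
$$\delta\ge c_\sigma n^{-2/(4+c\sigma)}\ge c_\sigma n^{-1/2+c'\sigma}.$$
The two laws of the sample are within total variation distance $1/2$. The events $\{d_H(\widetilde M,M_\pm)<\delta/2\}$ are disjoint. Hence, under at least one of the two laws, $\widetilde M$ has error at least $\delta/2$ with probability at least $1/4$. ∎
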